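# Intrinsic Dimension Is the Price of Concentrated Privacy in Convex Federated Learning without a Preferred Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Private federated learning (FL) adds noise whose norm grows with the model size, and sparsification is often proposed as a remedy. We determine, for each convex loss landscape separately, what any remedy can achieve without a preferred basis. We consider empirical risk minimization with convex $G$-Lipschitz losses. There are $n$ agents with $m$ records each, the server is untrusted, and every record is protected by $\rho$-zero-concentrated differential privacy. We assume $\rho\le1$ and $N:=nm^2\rho\ge1$.

Fix any landscape $f$. Over all datasets whose loss is a rotation of $f$ or of a flatter function, the minimax excess risk is, up to absolute constants,
$$\inf_{a>0}\Big\{a+GR_a\sqrt{\kappa_a/N}\Big\}.$$
Here $R_a$ is the distance from the initial model to the $a$-optimal models, and $\kappa_a$ is their intrinsic dimension, the threshold known from training in random subspaces. Plain noisy gradient descent attains this rate when its learning rate is tuned to $f$. So does a one-bit variant whose uplink cost does not depend on the model size. In this sense no rotation-equivariant method amplifies privacy by more than a constant. Equivariance matters: on one landscape with coordinate-wise bounded gradients in dimension $d\le N$, a fixed coordinate mask gains a factor of order $\sqrt d$.

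## 1 Introduction

When the server in FL is not trusted, every agent must randomize its own messages. For convex Lipschitz losses on a $d$-dimensional ball, the worst-case excess risk then grows like $\sqrt d$ [Bassily et al., 2014; Lowy and Razaviyayn, 2023]. This guarantee says little about large models.

Hu, Gong and Guo [2021] proposed Fed-SPA to avoid this cost. Agents send a random fraction $p$ of their noisy gradient coordinates, and the server applies an adaptive optimizer. Under coordinate-wise clipping, the mask lets the noise variance $\sigma^2$ shrink in proportion to $p$. However, the message is rescaled by $1/p$ to remain unbiased, so the noise has second moment $d\sigma^2/p$, where their analysis uses $pd\sigma^2$. The two effects cancel. Their question therefore remains: on which problems can sparsification, or a better optimizer, beat dense noisy gradient descent?

Worst-case lower bounds do not answer it, because noisy gradient descent often escapes the dimension by itself. Dimension-free guarantees are known for generalized linear models [Jain and Thakurta, 2014; Song et al., 2021], for Hessians of small trace [Ma et al., 2022], and for gradients concentrated near a subspace [X. Li et al., 2022]. Other algorithms exploit a gradient subspace [Zhou et al., 2021], sparse gradients [Ghazi et al., 2024] or a narrow constraint set [Talwar et al., 2014]. Masks and random projections are analyzed in [Zhu and Blaschko, 2021; Zhang and Xie, 2026; Y. Hu et al., 2026].

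These works treat particular structural assumptions or particular algorithms. To our knowledge, none gives matching upper and lower bounds for an arbitrary landscape. We do so for convex Lipschitz empirical risk under zero-concentrated differential privacy (zCDP). Our contributions are as follows.

- **A guarantee for every landscape.** The classical bound for noisy gradient descent holds with $d$ replaced by the intrinsic dimension of the set of good models, for a suitably tuned learning rate (Theorem 2). It also holds when agents send single bits about random directions.
- **A matching lower bound for every landscape.** For $\rho\le1$ and $N\ge1$, no interactive protocol improves on this by more than an absolute constant over all rotated and flattened copies of the landscape (Theorem 3). The protocol may know the landscape completely, up to rotation.
- **Limits of the result.** A fixed coordinate mask can beat every rotation-equivariant protocol by a factor of order $\sqrt d$ (Theorem 4). No equivariant protocol attains the rate on all landscapes at once, so some tuning is necessary (Proposition 2).

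Several ingredients are borrowed. Intrinsic dimension was introduced empirically by C. Li et al. [2018]. Larsen et al. [2022] related it to the cone over a sublevel set, and we use the formulation of Amelunxen et al. [2014]. Our potential function averages over future noise, as in the random playout of Rakhlin et al. [2012]. The one-bit estimator adapts that of Duchi et al. [2018], and random directions are used in private optimization by L. Zhang et al. [2024]. The lower bound combines the information argument for zCDP [Bun and Steinke, 2016; Błasiok et al., 2019] with a random rotation, in the spirit of Ng [2004]. What is new is that one geometric quantity governs both bounds.

## 2 Preliminaries

Two datasets are neighbors if they differ in one record. We write $D_\alpha$ for the Rényi divergence of order $\alpha$.

**Definition 1 (zCDP).** A mechanism $\mathcal M$ is $\rho$-zCDP if $D_\alpha(\mathcal M(S)\|\mathcal M(S'))\le\alpha\rho$ for all neighbors $S,S'$ and all $\alpha>1$.

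This is Rényi differential privacy [Mironov, 2017] at every order, in the form provided by Gaussian noise.

**Lemma 1 ([Bun and Steinke, 2016]).**

1. Under adaptive composition, the parameters $\rho$ add.
2. Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $\ell_2$ sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
3. Pure $\epsilon$-differential privacy implies $\epsilon^2/2$-zCDP.
4. If $\mathcal M$ is $\rho$-zCDP and $S,S'$ differ in $j$ records, then $\mathrm{KL}(\mathcal M(S)\|\mathcal M(S'))\le j^2\rho$.

## 3 Private Federated Learning and Intrinsic Dimension

**Notation.** The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ are Euclidean, and $\xi\sim\mathcal N(0,I_d)$. A rotation is any orthogonal matrix. The initial model is the origin.

### 3.1 Problem Formulation

Agent $i\in[n]$ holds a dataset $S_i$ of $m$ records. A record $z$ specifies a loss $l(\cdot;z)$ on $\mathbb R^d$ and a choice of subgradients $\nabla l(\cdot;z)$. The agents wish to minimize
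$$F_S(\theta)=\frac1{nm}\sum_{i=1}^n\sum_{z\in S_i}l(\theta;z).$$
The *risk* on $S$ of a protocol with output $\hat\theta$ is $\mathbb EF_S(\hat\theta)-\inf F_S$.

**Threat Model.** A protocol may have any finite number of rounds. Each agent computes its messages from its own data, its private randomness and the transcript so far. The transcript contains all messages, the server's randomness and the output. The adversary sees all of it. The protocol is $\rho$-zCDP if its transcript is. We write
$$N=nm^2\rho .$$
The case $n=1$ is the central model.

A protocol is *equivariant* if, for every rotation $U$, replacing each loss $l(\theta;z)$ by $l(U\theta;z)$ changes the law of the output to that of $U^{-1}\hat\theta$. Noisy gradient descent is equivariant. It remains so with momentum, local steps, norm clipping, uniformly random subspaces or full-matrix AdaGrad. Coordinate masks and Adam are not equivariant.

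### 3.2 Intrinsic Dimension

**Definition 2.** For a nonempty closed convex $K\subseteq\mathbb R^d$, let $\operatorname{cone}K$ be the closure of $\{ty:t\ge0,\ y\in K\}$, and put
$$R(K)=\operatorname{dist}(0,K),\qquad \kappa(K)=\mathbb E\operatorname{dist}(\xi,\operatorname{cone}K)^2\le d .$$

The number $\kappa(K)$ is the statistical dimension of the polar cone. It is the threshold dimension at which a uniformly random subspace begins to meet $\operatorname{cone}K$ outside the origin [Amelunxen et al., 2014]. When $K$ is the set of good models, it therefore measures how many random directions must be trained to reach one. Our proofs do not use this interpretation.

A *landscape* is a convex $G$-Lipschitz function $f:\mathbb R^d\to\mathbb R$ that attains its minimum $f^*$. Let $K_a=\{\theta:f(\theta)\le f^*+a\}$, and define
$$\mathcal E(f)=\inf_{a>0}\Big\{a+G\,R(K_a)\sqrt{\kappa(K_a)/N}\Big\}.\tag{1}$$
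Since $R(K_a)=0$ once $a\ge f(0)-f^*$, we have $\mathcal E(f)\le f(0)-f^*$.

### 3.3 The Algorithm

Algorithm 1 has two options. The dense option is ordinary noisy gradient descent, with no projection or regularization. The one-bit option replaces the $k$ random coordinates of a sparsifier by $k$ random directions.

> **Algorithm 1.** Inputs: the number of rounds $T$ and the learning rate $\eta$.
>
> Set $\theta_0=0$, $k=\lceil m^2\rho/(2T)\rceil$ and $b=\sqrt{m^2\rho/(8kT)}\le\frac12$. For $t=0,\dots,T-1$:
>
> 1. Each agent $i$ computes $g_z=\nabla l(\theta_t;z)$ for $z\in S_i$.
> 2. The server obtains an estimate $\hat g_i$ from each agent, using one of the following.
>    - **Dense option.** The agent sends $\hat g_i=\frac1m\sum_zg_z+\mathcal N\big(0,\frac{2G^2T}{m^2\rho}I_d\big)$.
>    - **One-bit option.** For $j\in[k]$, a fresh public direction $v_{ij}\sim\mathcal N(0,I_d)$ is drawn. The agent sends an independent random sign $Y_{ij}$ with mean $\frac b{Gm}\sum_z\|g_z\|\operatorname{sign}\langle v_{ij},g_z\rangle$. The server sets $\hat g_i=\frac{G\sqrt{\pi/2}}{bk}\sum_jY_{ij}v_{ij}$.
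> 3. The server sets $\theta_{t+1}=\theta_t-\frac\eta n\sum_i\hat g_i$.
>
> Output $\hat\theta=\frac1T\sum_{t<T}\theta_t$.

With the one-bit option, each agent uploads $kT\le m^2\rho/2+T$ bits over the whole run.

## 4 Main Theoretical Results

We use two assumptions. All proofs are in the appendix.

**Assumption 1 (Losses).** Every loss is convex and $G$-Lipschitz on $\mathbb R^d$. Any such function may occur as a record, and privacy is required for all such datasets.

**Assumption 2 (Privacy Regime).** $\rho\le1$ and $N\ge1$.

### 4.1 Privacy Analysis

**Theorem 1 (Privacy Guarantee).** Under Assumption 1, for every fixed $\eta$, both options of Algorithm 1 are $\rho$-zCDP. This holds for each agent however the server and the other agents behave.

### 4.2 Convergence Analysis

The usual analysis tracks the distance to one minimizer, and so pays for noise in all $d$ directions. We track the distance to the whole set of good models, measured after adding the noise that is still to come.

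**Theorem 2 (Convergence Result).** Let Assumption 1 hold, and let $K$ be closed and convex with $0<R(K)<\infty$. Write $R=R(K)$ and $\kappa=\kappa(K)$, and run either option of Algorithm 1 with
$$\eta=\frac RG\min\Big\{\frac{\sqrt{N/\kappa}}{32T},\ \frac1{\sqrt T}\Big\}.$$
Then, for every dataset $S$,
$$\mathbb EF_S(\hat\theta)\le\sup_{K}F_S+GR\Big(64\sqrt{\frac\kappa N}+\frac3{\sqrt T}\Big).$$

The algorithm uses $K$ only through its learning rate, which is the same for all rotations of $K$.

### 4.3 Optimality for Every Landscape

To each landscape $f$ we attach the class of datasets
$$\mathcal D(f)=\big\{S:\ \text{for some rotation }U,\quad F_S(\theta)-\inf F_S\le f(U\theta)-f^*\ \text{ for all }\theta\big\}.$$
These are the datasets whose sets of $a$-optimal models contain those of a rotated $f$, for every $a$. The class includes flatter losses, so it does not reward the steep growth that is known to permit faster rates [Asi et al., 2021].

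**Theorem 3 (Optimal Rate).** Under Assumptions 1 and 2, for every $d$ and every landscape $f$,
$$10^{-5}\,\mathcal E(f)\ \le\ \inf_{\rho\text{-zCDP protocols}}\ \sup_{S\in\mathcal D(f)}\ \mathrm{risk}\ \le\ 70\,\mathcal E(f).$$
The protocols in the infimum may depend on $f$. Either option of Algorithm 1 achieves the upper bound, with any $T\ge2N$ and a learning rate that depends on $f$ but not on $S$.

The hard datasets stay close to $f$. Their loss is a multiple of $f_\lambda(U\theta)$, where
$$f_\lambda(\theta)=\min_y\{f(y)-f^*+\lambda\|\theta-y\|\}.\tag{2}$$
This is $f-f^*$ with its slope capped at $\lambda$, and it has the same minimizers as $f$. For an equivariant protocol one may take $U=I$.

Thus an equivariant protocol that has risk $\varepsilon$ on $f$ and its flattenings is matched by tuned noisy gradient descent, with risk $O(\varepsilon)$. Compression in random directions neither improves nor worsens the optimal rate.

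## 5 Examples and Limits

Assumptions 1 and 2 hold throughout this section.

### 5.1 Dimension-Free Rates

**Proposition 1.** For every landscape $f$, point $u$, number $s>0$ and orthogonal projection $P$ of rank $r\ge0$,
$$\mathcal E(f)\le4\big(\mathbb Ef(u+s(I-P)\xi)-f^*\big)+\frac{12G\,(\|u\|^2+(r+1)s^2)}{s\sqrt N}.$$

Take $u$ to be a minimizer, write $R=\|u\|$, and optimize over $s$. This gives the following table. In the first row $P$ projects onto the given subspace, and in the others $P=0$.

| Property of $f$ | Bound on $\mathbb Ef(u+s(I-P)\xi)-f^*$ | Bound on $\mathcal E(f)$, up to a constant |
|---|---|---|
| Subgradients lie in a subspace of dimension $r\ge1$ | $0$ | $GR\sqrt{r/N}$ |
| Average of $G$-Lipschitz generalized linear losses | $Gs$ | $GRN^{-1/4}$ |
| $f\in C^2$ and $\operatorname{tr}\nabla^2f\le\tau$ | $\tau s^2/2$ | $(\tau G^2R^4/N)^{1/3}+GR/\sqrt N$ |
| Subgradients have $\ell_1$ norm at most $G_1$ | $G_1s\sqrt{2\log 2d}$ | $R\sqrt{GG_1}\,(\log(2d)/N)^{1/4}+GR/\sqrt N$ |

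The first three rows recover known types of bounds from one formula. The last row concerns the observation behind Fed-SPA, that updates are nearly sparse. Dense gradient descent already profits from this, even when only the average gradient is nearly sparse.

### 5.2 A Fixed Coordinate Mask Can Amplify Privacy

By Theorem 3, any further gain must come from knowing the basis. Such a gain exists, and the sensitivity reduction used in Fed-SPA delivers it when the mask is kept fixed for the whole run.

Take $G=1$ and
$$f(\theta)=\max\Big\{0,\ 1-\frac{\langle\mathbf 1,\theta\rangle}{\sqrt d},\ \frac{\|\theta\|_1}{\sqrt d}-1\Big\}.$$
Let $\mathcal D_\square$ consist of the datasets in $\mathcal D(f)$ for which $U$ can be taken diagonal, and in which every coordinate of every record's subgradient is at most $1/\sqrt d$ in absolute value.

**Theorem 4 (Amplification by a Fixed Mask).** On $\mathcal D_\square$, training any one fixed coordinate gives a $\rho$-zCDP protocol with risk at most $50/\sqrt N$. Every equivariant $\rho$-zCDP protocol has risk at least $10^{-5}\min\{1,\sqrt{d/N}\}$ on some dataset in $\mathcal D_\square$.

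### 5.3 Tuning Is Necessary

In Theorem 3 the learning rate is a public hyperparameter, and competing protocols are given all of $f$. An equivariant protocol cannot in general extract this information from the private data.

**Proposition 2.** Let $G=1$ and $nm\ge2$. There are neighbors $S,S'$ with $\mathcal E(F_S)\le1/\sqrt N$ and $\mathcal E(F_{S'})\le1$ for which the following holds. Every equivariant $\rho$-zCDP protocol with risk at most $1/8$ on $S$ has risk at least $\sqrt{d/N}/(1000nm)-1$ on $S'$.

Taking $N$ and then $d$ large shows that no equivariant protocol has risk $O(\mathcal E(F_S))$ on all datasets simultaneously.

## 6 Conclusion

For convex Lipschitz empirical risk under zCDP, we have determined the optimal error over the rotated and flattened copies of any landscape, up to absolute constants. It is the classical rate with the model size replaced by the intrinsic dimension. Tuned noisy gradient descent attains it, even with one-bit messages. Methods that know the basis can do better, and we have not characterized their optimal rate. Our lower bound does not cover general $(\epsilon,\delta)$-private protocols, and non-convex losses remain open.

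# Appendix

After dividing all losses by $G$, we may assume $G=1$.

## A Useful Inequalities

For a nonempty closed convex set $K$, write $W_K(s)=\mathbb E\operatorname{dist}(s\xi,K)^2$.

By the Gaussian Poincaré inequality, $\operatorname{dist}(s\xi,K)$ has variance at most $s^2$. A mean exceeds a median by at most one standard deviation. Hence
$$\Pr[\operatorname{dist}(s\xi,K)\le x]\ge\tfrac12\quad\Longrightarrow\quad W_K(s)\le(x+s)^2+s^2.\tag{3}$$

Talagrand's inequality [1996] states that the squared 2-Wasserstein distance from any law $Q$ to the standard Gaussian is at most $2\,\mathrm{KL}(Q\|\mathcal N(0,I_d))$. Applying it to the Gaussian conditioned on $\operatorname{cone}K$ gives
$$\Pr[\xi\in\operatorname{cone}K]\le e^{-\kappa(K)/2}.\tag{4}$$

The next lemma links the cone over $K$ to $K$ itself. It is used in both the upper and the lower bound.

**Lemma 2.** Let $R=R(K)$ and $\kappa=\kappa(K)$.

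1. For all $s>0$, we have $R\sqrt\kappa\le W_K(s)/s$.
2. If $R>0$, then $\operatorname{cone}K$ lies in a half-space and $\kappa\ge\frac12$.
3. If $R>0$ and $0<s\le R/(4\sqrt\kappa)$, then $W_K(s)\le4R^2$.

*Proof.* Jensen's inequality gives $R^2\le W_K(s)$. Since $K/s\subseteq\operatorname{cone}K$, we also have $\kappa\le W_K(s)/s^2$. Multiplying these proves part 1.

Now let $R>0$. Let $u$ be the point of $K$ nearest to the origin, and put $e=u/R$. Then $\langle e,y\rangle\ge R$ for all $y\in K$. So $\operatorname{cone}K\subseteq\{y:\langle e,y\rangle\ge0\}$ and $\kappa\ge\mathbb E\min\{\langle e,\xi\rangle,0\}^2=\frac12$. This proves part 2.

By the Markov and Chebyshev inequalities, each of the events
$$\operatorname{dist}(\xi,\operatorname{cone}K)<2\sqrt\kappa,\qquad\langle e,\xi\rangle<2\sqrt\kappa$$
has probability at least $\frac34$. Suppose both occur, and choose $t\ge0$ and $y\in K$ with $\|\xi-ty\|<2\sqrt\kappa$. Then
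$$tR\le\langle e,ty\rangle<4\sqrt\kappa\le R/s,$$
so $st<1$. The point $sty+(1-st)u$ therefore lies in $K$. Its distance from $s\xi$ is at most $2s\sqrt\kappa+R\le\frac32R$. Since $s\le R/\sqrt8$, inequality (3) gives part 3. ∎

## B Proof of Theorem 1

In the dense option, an agent's average subgradient has sensitivity $2/m$ at every query point. By Lemma 1, each round is $(\rho/T)$-zCDP.

In the one-bit option, fix the query point and the direction. The sign equals $y\in\{\pm1\}$ with probability $(1+ybx)/2$. Here $|x|\le1$, and changing one record changes $x$ by at most $2/m$. Since $b\le\frac12$, the log-likelihood ratio is at most $4b/m$. Each sign is thus $(8b^2/m^2)$-zCDP, and $kT\cdot8b^2/m^2=\rho$.

Adaptive composition completes both cases. ∎

## C Proof of Theorem 2

Call a random vector $w$ *$\sigma$-dominated* if $\mathbb E\psi(w)\le\mathbb E\psi(\sigma\xi)$ for every nonnegative convex $\psi$. By Jensen's inequality, this property persists when $\sigma$ increases. A sum of independent $\sigma_j$-dominated vectors is $(\sum_j\sigma_j^2)^{1/2}$-dominated, as one sees by replacing the summands one at a time.

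**Step 1: the noise.** Let $g_t$ be the average of all $nm$ subgradients at $\theta_t$, so that $g_t\in\partial F_S(\theta_t)$ and $\|g_t\|\le1$. Write
$$\theta_{t+1}=\theta_t-\eta(g_t+w_t).$$
We claim that, given the past, $w_t$ is $\sigma$-dominated with $\sigma=8\sqrt{T/N}$.

In the dense option $w_t\sim\mathcal N(0,(2T/N)I_d)$, so the claim holds.

In the one-bit option, let $X=\beta Y_{ij}v_{ij}$ with $\beta=\sqrt{\pi/2}/b$. For a standard Gaussian $v$ and any $g$,
$$\mathbb E\big[\|g\|\operatorname{sign}\langle v,g\rangle\,v\big]=\sqrt{2/\pi}\,g .$$
Hence $\mathbb EX$ is the average subgradient of agent $i$. If $X'$ is an independent copy of $X$, convexity gives
$$\mathbb E\psi(X-\mathbb EX)\le\mathbb E\psi(X-X')\le\tfrac12\mathbb E[\psi(2X)+\psi(-2X)]=\mathbb E\psi(2\beta\xi).$$
The equality holds because $\{X,-X\}=\{\beta v_{ij},-\beta v_{ij}\}$. Now $w_t$ is an average of $nk$ independent vectors of the form $X-\mathbb EX$. It is therefore dominated with squared parameter $4\beta^2/(nk)=16\pi T/N\le\sigma^2$.

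**Step 2: the potential.** Define
$$V_t(\theta)=\tfrac12\,\mathbb E\operatorname{dist}\big(\theta+\eta\sigma\sqrt{T-t}\,\xi,\ K\big)^2 .$$
Let $\Pi_K$ be the projection onto $K$. The function $\frac12\operatorname{dist}(x,K)^2$ is convex, and its gradient $x-\Pi_K(x)$ is 1-Lipschitz. So $V_t$ is nonnegative and convex, with 1-Lipschitz gradient
$$\nabla V_t(\theta)=\theta-y_t(\theta),\qquad y_t(\theta)=\mathbb E\,\Pi_K\big(\theta+\eta\sigma\sqrt{T-t}\,\xi\big)\in K .$$
Using Step 1, then smoothness, and then the subgradient inequality,
$$\begin{aligned}
\mathbb E[V_{t+1}(\theta_{t+1})\mid\text{past}]
&\le\mathbb E_\xi V_{t+1}(\theta_t-\eta g_t-\eta\sigma\xi)=V_t(\theta_t-\eta g_t)\\
&\le V_t(\theta_t)-\eta\langle g_t,\theta_t-y_t(\theta_t)\rangle+\eta^2/2\\
&\le V_t(\theta_t)-\eta\big(F_S(\theta_t)-\sup\nolimits_KF_S\big)+\eta^2/2 .
\end{aligned}$$
Sum over $t$, and use $V_T\ge0$ and the convexity of $F_S$. This gives
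$$\mathbb EF_S(\hat\theta)-\sup_KF_S\le\frac{W_K(\eta\sigma\sqrt T)}{2\eta T}+\frac\eta2 .$$

**Step 3: the learning rate.** Our choice of $\eta$ ensures $\eta\sigma\sqrt T=8\eta T/\sqrt N\le R/(4\sqrt\kappa)$. By Lemma 2(3), the right side above is at most
$$\frac{2R^2}{\eta T}+\frac\eta2\le2R\max\Big\{32\sqrt{\frac\kappa N},\frac1{\sqrt T}\Big\}+\frac R{2\sqrt T}.$$
The theorem follows. ∎

## D Proof of Theorem 3

Assume $f^*=0$. If $f(0)=0$, then $\mathcal E(f)=0$, and the choice $\eta=0$ has zero risk on $\mathcal D(f)$.

Assume from now on that $f(0)>0$. For $a\le f(0)/2$ we have $R(K_a)\ge f(0)/2$ and $\kappa(K_a)\ge\frac12$. Hence $\mathcal E(f)>0$.

### D.1 Upper Bound

Choose $a$ for which the expression in (1) is at most $\frac{70}{67}\mathcal E(f)$. Let $S\in\mathcal D(f)$ have rotation $U$. Then $F_S\le\inf F_S+a$ on $K=U^{-1}K_a$.

If $R(K_a)=0$, take $\eta=0$. Otherwise apply Theorem 2 to $K$. The learning rate does not depend on $U$. Since $T\ge2N\ge N/\kappa(K_a)$, the risk is at most
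$$a+67R(K_a)\sqrt{\kappa(K_a)/N}\le70\,\mathcal E(f).$$

### D.2 Intermediate Results

Call a record *blank* if its loss is identically zero. Fix a $\rho$-zCDP protocol with $\rho\le1$, and let $P_0$ be the law of its transcript when all records are blank.

**Lemma 3.** Let $P$ be the law of the transcript.

1. If each agent has at most $j$ non-blank records, then $\mathrm{KL}(P\|P_0)\le nj^2\rho$.
2. Suppose each agent independently holds one fixed non-blank record with probability $q$, and that all other records are blank. Then $\mathrm{KL}(P\|P_0)\le7nq^2\rho$.

*Proof.* In part 2, regard each agent's coin as part of its private randomness. In both parts, the conditional law of an agent's next message, given the transcript so far, does not involve the data of the other agents. Apply the chain rule and group its terms by sender. This gives
$$\mathrm{KL}(P\|P_0)=\sum_{i=1}^n\mathrm{KL}(P\|P^{i,0}),$$
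where $P^{i,0}$ is the law obtained by blanking the records of agent $i$ alone. Part 1 now follows from Lemma 1(4).

For part 2, write $P=(1-q)P^{i,0}+qP^{i,1}$ by conditioning on the coin of agent $i$. Given the other coins, the two alternatives are neighboring datasets. Their $\chi^2$ divergence is at most $e^{2\rho}-1$, by Definition 1 with $\alpha=2$. Joint convexity of $\chi^2$ then gives
$$\mathrm{KL}(P\|P^{i,0})\le\chi^2(P\|P^{i,0})=q^2\chi^2(P^{i,1}\|P^{i,0})\le q^2(e^{2\rho}-1)\le7q^2\rho .\qquad∎$$

The next lemma says that a loss with a gentle slope cannot reliably be halved if halving it has a large intrinsic dimension.

**Lemma 4.** Let $\varphi$ be convex and $\lambda$-Lipschitz, where $0<\lambda\le1$, with minimum value $0$ and $\varphi(0)=a>0$. Put $A=\{\varphi\le a/2\}$, and suppose that $\kappa(A)\ge\lambda^2N$. Then there are a rotation $U$ and a dataset $S$ such that:

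- every record has loss $c\,\varphi(U\theta)$ for some $c\in[0,1/\lambda]$;
- $F_S(\theta)\le\varphi(U\theta)$ for all $\theta$;
- the protocol has risk at least $a/2800$ on $S$.

*Proof.* Let $\Lambda=\max\{\lambda,N^{-1/2}\}\le1$ and $\mu=\Lambda/10$.

*Case 1: $\mu nm<80$.* Here $nm/800<1/\lambda$. Consider the two datasets with a single non-blank record, whose loss is $(nm/800)\,\varphi(\pm\theta)$. Their empirical losses are $\varphi(\pm\theta)/800$. They are neighbors, so Pinsker's inequality bounds the total variation distance between their output laws by $1/\sqrt2$.

Convexity gives $\varphi(\theta)+\varphi(-\theta)\ge2a$. The two risks therefore sum to at least $(2a/800)(1-1/\sqrt2)$, and one of them is at least $a/2800$.

*Case 2: $\mu nm\ge80$.* Draw a uniformly random rotation $U$. Every non-blank record will have loss $\varphi(U\theta)/\Lambda$.

- If $\mu m\ge1$, give each agent $\lfloor\mu m\rfloor$ such records.
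- If $\mu m<1$, give each agent one such record independently with probability $\mu m$.

Call the dataset *typical* if the fraction of non-blank records lies in $[\mu/2,3\mu/2]$. By Chebyshev's inequality, this has probability at least $1-4/(\mu nm)\ge0.95$. A typical dataset has $F_S(\theta)=c\,\varphi(U\theta)$ with $c\in[\frac1{20},\frac3{20}]$.

By Lemma 3, the law $P_U$ of the transcript given $U$ satisfies
$$\mathrm{KL}(P_U\|P_0)\le7\mu^2N=0.07\,\Lambda^2N.\tag{5}$$

Let $p=\Pr[U\hat\theta\in A]$. Let $p_0$ be the same probability when the transcript is drawn from $P_0$, independently of $U$. In that experiment $U\hat\theta$ is either zero, which is not in $A$, or has a uniformly random direction. So $p_0\le\Pr[\xi\in\operatorname{cone}A]$.

By Lemma 2(2), $p_0\le\frac12$ and $\kappa(A)\ge\max\{\lambda^2N,\frac12\}\ge\Lambda^2N/2$. Inequality (4) then gives
$$\log(1/p_0)\ge\Lambda^2N/4.$$

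Suppose that $p\ge0.9$. The binary entropy of $p$ is then at most $0.47\log2\le0.47\log(1/p_0)$. By data processing,
$$\mathbb E_U\,\mathrm{KL}(P_U\|P_0)\ge(0.9-0.47)\log(1/p_0)>0.1\,\Lambda^2N,$$
which contradicts (5).

Hence, with probability at least $0.05$, the dataset is typical and $\varphi(U\hat\theta)>a/2$. On this event $F_S(\hat\theta)\ge a/40$. Some typical dataset therefore has risk at least $a/800$. ∎

### D.3 Lower Bound

Put $a=\mathcal E(f)/34$, so that $0<a<f(0)$. The function $f_\lambda$ in (2) is convex and $\lambda$-Lipschitz, and $0\le f_\lambda\le f$.

The map $\lambda\mapsto f_\lambda(0)$ is concave on $(0,\infty)$, and hence continuous. It tends to $0$ as $\lambda\to0$, and it equals $f(0)$ at $\lambda=1$. Choose $\lambda\in(0,1)$ with $f_\lambda(0)=a$, and let $A=\{f_\lambda\le a/2\}$.

It suffices to prove that
$$\kappa(A)\ge\lambda^2N.\tag{6}$$
Indeed, Lemma 4 with $\varphi=f_\lambda$ then gives a dataset in $\mathcal D(f)$ with risk at least $a/2800\ge10^{-5}\mathcal E(f)$. An equivariant protocol has the same risk on all rotations of a dataset, so for such a protocol we may take $U=I$.

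Suppose that (6) fails, and put $r=a/\lambda$. The definition of $f_\lambda$ gives three facts.

- Since $f_\lambda(0)=a$, there is a point $u\in K_a$ with $\|u\|\le r$.
- Every point of $A$ is within distance $r/2$ of $K_a$.
- Since $f_\lambda$ is $\lambda$-Lipschitz, $R(A)\ge r/2$.

Let $s_0=R(A)/(4\lambda\sqrt N)$. Because (6) fails, Lemma 2(3) applies and gives $W_A(s_0)\le4R(A)^2$.

The set $A$ may be much farther from the origin than $u$, so we shrink towards $u$. Let $t=r/(2R(A))\in(0,1]$. For each $\xi$, choose $y\in K_a$ with $\|s_0\xi-y\|\le\operatorname{dist}(s_0\xi,A)+r/2$. Since $ty+(1-t)u\in K_a$,
$$\operatorname{dist}(ts_0\xi,K_a)\le t\|s_0\xi-y\|+(1-t)\|u\|\le t\operatorname{dist}(s_0\xi,A)+r .$$
Taking $L^2$ norms gives $W_{K_a}(ts_0)^{1/2}\le2tR(A)+r=2r$.

Finally, $ts_0=r/(8\lambda\sqrt N)$, so Lemma 2(1) yields
$$R(K_a)\sqrt{\kappa(K_a)/N}\le\frac{4r^2}{ts_0\sqrt N}=32r\lambda=32a .$$
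Then (1) gives $\mathcal E(f)\le33a$, which contradicts $\mathcal E(f)=34a>0$. This proves (6) and the theorem. ∎

## E Proofs for Section 5

**Proof of Proposition 1.** Let $y=u+s(I-P)\xi$, and take any $a>4(\mathbb Ef(y)-f^*)$. By Markov's inequality, each of the events $y\in K_a$ and $\|P\xi\|\le2\sqrt r$ has probability at least $\frac34$. When both occur, $\operatorname{dist}(s\xi,K_a)\le\|u\|+2s\sqrt r$. By (3),
$$W_{K_a}(s)\le12\big(\|u\|^2+(r+1)s^2\big).$$
Insert this in Lemma 2(1), use (1), and let $a$ decrease to $4(\mathbb Ef(y)-f^*)$. ∎

**Proof of Theorem 4.** Fix a coordinate $j$, and restrict the model to the line $\mathbb Re_j$. Clip each record's derivative along this line to $[-1/\sqrt d,1/\sqrt d]$, and run the dense option in dimension one with $G=1/\sqrt d$. This protocol is $\rho$-zCDP for all datasets, and the clipping is inactive on $\mathcal D_\square$.

For $S\in\mathcal D_\square$, one of the points $\pm\sqrt d\,e_j$ minimizes $F_S$ over $\mathbb R^d$. Let $K$ be that point, viewed as a subset of the line. Then $R(K)=\sqrt d$ and $\kappa(K)=\frac12$ for either sign. For $T\ge N$, Theorem 2 bounds the risk by $(64/\sqrt2+3)/\sqrt N\le50/\sqrt N$.

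For the lower bound, let $A=\{f\le\frac12\}$ and $\psi(\theta)=\|\theta\|_1-3\langle\mathbf 1,\theta\rangle$. On $A$ we have $\langle\mathbf 1,\theta\rangle\ge\sqrt d/2$ and $\|\theta\|_1\le3\sqrt d/2$. So $\psi\le0$ on $\operatorname{cone}A$. The function $\psi$ is $4\sqrt d$-Lipschitz, and $\mathbb E\psi(\xi)=d\sqrt{2/\pi}$. Therefore
$$\kappa(A)\ge\Big(\frac{\mathbb E\psi(\xi)}{4\sqrt d}\Big)^2=\frac d{8\pi}\ge\frac d{26}.$$
Apply Lemma 4 to $\varphi=\lambda f$ with $\lambda=\min\{1,\sqrt{d/(26N)}\}$, so that $a=\lambda$. By equivariance we may take $U=I$. Every record is then $cf$ with $c\in[0,1]$, so the dataset lies in $\mathcal D_\square$. Its risk is at least $\lambda/2800\ge10^{-5}\min\{1,\sqrt{d/N}\}$. ∎

**Proof of Proposition 2.** Let $S$ have one blank record and $nm-1$ records with loss $\max\{0,1-\langle e_1,\theta\rangle\}$. Let $S'$ replace the blank record by the loss $\|\theta\|$. For small $a$, the sublevel sets of $F_S$ are half-spaces with $R\le1$ and $\kappa=\frac12$. So $\mathcal E(F_S)\le1/\sqrt N$. Also $\mathcal E(F_{S'})\le F_{S'}(0)\le1$.

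Suppose the risk on $S$ is at most $1/8$. Markov's inequality gives $\Pr_S[\langle e_1,\hat\theta\rangle\ge\frac12]\ge\frac12$. Put $r=\sqrt{d/N}/8$, and let $E$ be the event that $\langle e_1,\hat\theta\rangle\ge\frac12$ and $\|\hat\theta\|\le r$.

By equivariance, the output under $P_0$ has a rotation-invariant law. A uniformly random unit vector has first coordinate at least $x$ with probability at most $e^{-dx^2/2}$. Hence $P_0(E)\le e^{-d/(8r^2)}=e^{-8N}$.

Lemma 3(1) bounds the divergence of the transcript on $S$ from $P_0$ by $N$. Data processing then gives
$$\Pr\nolimits_S(E)\le\frac{N+\log2}{8N}\le\frac14,\qquad\text{so}\qquad\Pr\nolimits_S[\|\hat\theta\|>r]\ge\frac14 .$$
By the Cauchy–Schwarz inequality and Definition 1 with $\alpha=2$,
$$\Pr\nolimits_{S'}[\|\hat\theta\|>r]\ge e^{-2\rho}/16\ge1/120.$$
Since $F_{S'}(\theta)\ge\|\theta\|/(nm)$ and $\min F_{S'}\le1$, the risk on $S'$ is at least $r/(120nm)-1$. This is at least the stated bound. ∎
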